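# CP-GAN NEEDS A FIXED PAIRING: SHARP BOUNDS ON THE BASINS CREATED BY RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CP-GAN, also called RpGAN, has no bad basins when every generated sample is compared with one fixed true sample. Training, however, reshuffles the pairs. We determine how much of the guarantee survives when the logistic loss is averaged over pairings. We keep the rest of the original model: $n$ distinct data points (in dimension at least two), $n$ free generated points, and one unrestricted discriminator. Fixed pairings turn out to be the only ones without bad basins. We measure the depth of a basin by the rise in loss needed to cover one more mode. Reshuffling just two pairs creates a basin of depth $\frac12\log 2-O(1/n)$, which is half the range of the loss, and no pairing scheme exceeds $\frac12\log 2$. By comparison, the basins of the original GAN have depth $O(1/n)$. Constant depth is possible even under severe mode collapse. If at most a fraction $\delta\le 1/2$ of the modes is covered, the worst-case depth as $n\to\infty$ is $\Theta(\delta^2/\log(1/\delta))$.

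## 1 INTRODUCTION

Mode collapse in generative adversarial networks (Goodfellow et al., 2014) can be studied through the loss that the generator faces once the discriminator has been optimized. The CPGAN paper (Anonymous) does this for $n$ true and $n$ generated samples. It finds $n^n-n!$ sub-optimal strict local minima for the original GAN (JS-GAN). It then couples the $i$-th generated sample to the $i$-th true sample, and proves that every configuration has a non-increasing path to a global minimum. Sun et al. (2020) prove this for a class of concave losses, and identify the loss as the relativistic pairing GAN of Jolicoeur-Martineau (2019).

Both theorems keep the pairing fixed. In the population loss, the true and generated samples are drawn independently, and a training run pairs each sample with many partners. Jolicoeur-Martineau (2020) compares the fixed-pair and all-pairs losses as estimators. We know of no analysis of how this choice affects the landscape. The distinction matters because R3GAN (Huang et al., 2024) invokes the theorem of Sun et al. for the independently sampled loss. Empirically, Lin et al. (2026) report that R3GAN can still collapse within modes.

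One might expect that mild reshuffling creates only shallow basins, and that no reshuffling does worse than JS-GAN. Both expectations are false.

**Our contributions.** We analyze the logistic loss averaged over an arbitrary distribution of pairings, in the model of the CPGAN paper with dimension $d\ge2$.

- We determine exactly how many modes can be covered by descent from any configuration. A global minimum is always reachable if and only if the pairing is fixed. Independent sampling has the same $n^n-n!$ bad strict local minima as JS-GAN.
- Bad basins are typical. With two disjoint pairings and a uniformly random assignment of generated points to modes, asymptotically 24.8% of the modes stay uncovered even along the best descent path.
- The largest possible depth tends to $\frac12\log2$ and is attained by reshuffling two pairs. Two random pairings also give constant depth, with probability arbitrarily close to one. Independent sampling gives depth $O(1/n)$.
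- For configurations covering at most $\delta n$ modes, $\delta\le1/2$, we prove matching upper and lower bounds of order $\delta^2/\log(1/\delta)$ on the limiting worst-case depth.

Several of our tools are classical. The graph we use extends the one in the CPGAN paper. The inner problem is a weighted Bradley–Terry likelihood, whose relation to strong connectivity is due to Zermelo (1929) and Ford (1957). Effective resistance was used for estimation in that model by Hendrickx et al. (2019). Our typical-case argument adapts the exploration of random digraphs (Grusho, 1973; Karp, 1990; Cai & Devroye, 2015).

Like the theorem whose limits they describe, our results concern the outer objective with an unrestricted discriminator. They make no claim about training with a network of bounded capacity.

**Outline.** Section 2 introduces the loss, and Section 3 sets up the framework. Section 4 studies when bad basins exist, and Section 5 studies their depth. The proofs are in the appendices.

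## 2 THE LOSS UNDER GENERAL PAIRINGS

### 2.1 Fixed Pairing

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, with $n,d\ge2$. We call these points *modes*. The generator chooses $Y=(y_1,\dots,y_n)\in\mathbb R^{d\times n}$. The outer objective of CP-GAN is

$$\phi_{\rm CP}(Y)=\sup_f\frac1n\sum_{i}\log\frac1{1+\exp(f(y_i)-f(x_i))},$$

where $f$ ranges over all continuous functions.

### 2.2 Reshuffled Pairing

Suppose the pairing is a random permutation, and let $P_{ij}$ be the probability that $x_i$ is paired with $y_j$. The possible matrices $P$ are exactly the doubly stochastic ones, and we call them *couplings*. A discriminator trained on the expected loss gives

$$\phi_P(Y)=\sup_f\frac1n\sum_{i,j}P_{ij}\log\frac1{1+\exp(f(y_j)-f(x_i))}.\tag{1}$$

This covers the following schemes.

- A fixed pairing is a permutation matrix, and $\phi_I=\phi_{\rm CP}$.
- Using $k$ pairings equally often gives an average of $k$ permutation matrices.
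- Shuffling within fixed minibatches gives a block-diagonal matrix with constant blocks.
- Independent sampling gives $P_{ij}=1/n$. This is the population CP-GAN loss evaluated on the two empirical distributions.

Zero-centered gradient penalties at the samples do not change (1), since an unrestricted $f$ can be constant near each sample.

## 3 BASIN DEPTH AND CIRCULATIONS

Let $s(Y)$ be the number of modes *covered* by $Y$, that is, equal to some $y_j$.

**Definition 3.1.** *For $s(Y)<n$, the depth of $Y$ is*

$$\Delta_P(Y)=\inf_\gamma\ \sup_{t\in[0,1]}\phi_P(\gamma(t))-\phi_P(Y),$$

*where $\gamma$ ranges over continuous paths with $\gamma(0)=Y$ and $s(\gamma(1))>s(Y)$.*

We compute the loss on a directed multigraph $G(Y)$ with vertices $1,\dots,n$. Whenever $P_{ij}>0$ and $y_j=x_v$, we draw an edge $e$ from $i$ to $v$ with weight $w_e=P_{ij}$. Let $E_j$ be the set of edges drawn for $y_j$. It is empty if $y_j$ is not on a mode. A *cycle* always means a simple directed cycle, possibly a loop.

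A *circulation* is a vector $z$ with $0\le z_e\le w_e$ whose inflow equals its outflow at every vertex. With $H(a)=-a\log a-(1-a)\log(1-a)$, define

$$V(z)=\sum_e w_eH(z_e/w_e),\qquad U(Y)=\max_{z\text{ a circulation}}V(z).$$

**Lemma 1.** *We have $\phi_P(Y)=-U(Y)/n$. The maximizer $z$ is unique, and it is positive exactly on the edges that lie on cycles. There is a function $F$ on the vertices such that, on those edges,*

$$\frac{z_e}{w_e}=\frac1{1+\exp(\mu_e)},\qquad \mu_e=F(\mathrm{tail}\ e)-F(\mathrm{head}\ e).\tag{2}$$

*Moreover, $0\le U(Y)\le s(Y)\log2$. The minimum of $\phi_P$ is $-\log2$, attained exactly when $s(Y)=n$.*

Thus every coupling has the correct global minima, and any path from $Y$ to one of them must climb by at least $\Delta_P(Y)$.

## 4 EXISTENCE OF BAD BASINS

### 4.1 Only Fixed Pairings Have No Bad Basin

The mechanism already appears with two points.

**Claim 4.1.** *Let $n=2$ and $P_{12}=P_{21}=\theta\in(0,1)$. For $Y$ near $(x_1,x_1)$,*

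$$\phi_P(Y)=-\tfrac12\log2\cdot\big((1-\theta)\mathbf 1[y_1=x_1]+\theta\,\mathbf 1[y_2=x_1]\big).$$

*Hence $(x_1,x_1)$ is a sub-optimal strict local minimum.*

This follows from Lemma 1, because the only possible cycles are two loops at vertex 1, of weights $1-\theta$ and $\theta$. When $\theta=0$, the point $y_2$ can leave at no cost. When $\theta>0$, it cannot.

In general, call $y_j$ *active* if some edge of $E_j$ lies on a cycle. Define

$$\Lambda(Y)=\#\{\text{active generated points}\}-\#\{\text{modes that they cover}\}.$$

**Theorem 1.** *Let $P$ be any coupling.*

*(i) The largest number of modes covered at the end of a non-increasing continuous path from $Y$ is $n-\Lambda(Y)$. Also, $Y$ is a strict local minimum if and only if all its points are active.*

*(ii) Every $Y$ has a non-increasing path to a global minimum if and only if $P$ is a permutation matrix.*

*(iii) If all entries of $P$ are positive, then $\phi_P$ has exactly $n^n-n!$ sub-optimal strict local minima.*

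The "if" direction of (ii) is Proposition 2 of the CPGAN paper. The converse shows that it extends to no other coupling.

### 4.2 Bad Basins Are Typical

We next evaluate $\Lambda$ on a typical one of the $n^n$ assignments of generated points to modes.

**Theorem 2.** *Let $P_n$ be couplings with at most $K$ nonzero entries in each row and column, where $K$ is fixed. Suppose the number of nonzero entries in a uniformly chosen column converges in distribution to $D$, with $\Pr(D\ge2)>0$. Let $p$ be the positive solution of $p=1-\mathbb E\exp(-pD)$. If $Y$ is uniform on $\{x_1,\dots,x_n\}^n$, then*

$$\Lambda(Y)/n\ \longrightarrow\ p-1+\exp(-p)>0\quad\text{in probability.}$$

For $k$ pairings with no pair in common, $D=k$. The fraction of modes left uncovered by the best descent path is then as follows.

| $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|
| 0 | 0.248 | 0.331 | $\exp(-1)\approx0.368$ |

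The last value is also the value for JS-GAN, where every such assignment is a strict local minimum. By this measure, a second pairing removes two thirds of the advantage of CP-GAN.

## 5 DEPTH OF BAD BASINS

For JS-GAN, Appendix A.3 of the CPGAN paper computes the objective as $\frac1n\sum_i[m_i\log m_i-(m_i+1)\log(m_i+1)]$, where $m_i$ generated points sit on $x_i$. Moving a duplicate therefore costs at most $(3\log3-4\log2)/n<0.53/n$. Reshuffled CP-GAN can be worse by a factor of order $n$.

### 5.1 Reshuffling Two Pairs Is the Worst Case

**Theorem 3.** *(i) For every coupling and every $Y$ with $s(Y)<n$, we have $\Delta_P(Y)<\frac12\log2$. If $m\ge2$ generated points share a mode, then*

$$\Delta_P(Y)\le \frac{s(Y)\log2}{mn}.$$

*(ii) Let $n\ge4$, and let $P$ be the average of the identity and one transposition. There is a strict local minimum $Y$ with $s(Y)=n-1$ and*

$$\Delta_P(Y)\ge\frac{n-3}{2n}\log2 .$$

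The configuration in (ii) consists of two long cycles through one mode. Moving any generated point breaks a cycle, and the discriminator can then separate every pair along it.

Constant depth does not require a specially chosen coupling. It does disappear under full reshuffling.

**Proposition 1.** *(i) Let $P$ be the average of two permutation matrices whose relative permutation has a cycle of length $m>80$. Then there is a sub-optimal strict local minimum of depth at least $(m-80)/(40n)$. In particular, fix $\eta\in(0,1)$ and $n>80/\eta$. Two independent uniform pairings give depth at least $\eta/40-2/n$ with probability at least $1-\eta$.*

*(ii) For independent sampling, $\Delta_P(Y)\le(2\log2)/n$ whenever $s(Y)<n$.*

So the worst depth is not monotone in the amount of reshuffling. It is zero for one pairing, of constant order for two random pairings, and $O(1/n)$ when all pairings are averaged.

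### 5.2 Depth under Severe Mode Collapse

The deep basins above miss only one mode. We now ask how deep a basin can be if it misses almost all of them. Define

$$\Delta^*(\delta)=\limsup_{n\to\infty}\ \sup\{\Delta_P(Y):P\text{ a coupling},\ s(Y)\le\delta n\}.$$

The next result holds for any choice of distinct data points.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $0<\delta\le\frac12$,*

$$\frac{c\,\delta^2}{\log(1/\delta)}\ \le\ \Delta^*(\delta)\ \le\ \frac{C\,\delta^2}{\log(1/\delta)}.$$

*The lower bound is achieved by strict local minima, under shuffling within fixed minibatches whose sizes (not all equal) depend only on $\delta$.*

Theorem 3(i) already gives the upper bound $\delta^2\log2$. The extra logarithm arises as follows. Severe collapse puts many edges on few vertices, so flow can usually be rerouted around a generated point. Rerouting fails only when edges are filled to within a fraction about $\delta$ of their capacity. By (2), such edges have margin $\mu_e\lesssim-\log(1/\delta)$. Margins sum to zero around every cycle, so these edges carry a total flow of only $O(s(Y)/\log(1/\delta))$. The construction matches this by using about $\log(1/\delta)$ ordinary pairs for each collapsed minibatch.

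Our lower bounds also apply to the barrier for reaching a global minimum. Our upper bounds concern the recovery of one more mode. We leave open whether the barrier for recovering several missing modes can exceed $\frac12\log2$.

## REFERENCES

Anonymous. CPGAN: Towards a better global landscape of GANs. Manuscript.

X. S. Cai and L. Devroye. The graph structure of a deterministic automaton chosen at random. arXiv:1504.06238, 2015.

L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly*, 64, 1957.

R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

I. Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

A. A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes*, 14, 1973.

J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. In *ICML*, 2019.

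Y. Huang, A. Gokaslan, V. Kuleshov, and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. In *NeurIPS*, 2024.

A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. In *ICLR*, 2019.

A. Jolicoeur-Martineau. On relativistic $f$-divergences. In *ICML*, 2020.

R. M. Karp. The transitive closure of a random digraph. *Random Structures & Algorithms*, 1, 1990.

K.-Y. Lin, Y.-C. Huang, and T. Liu. Pairing regularization for mitigating many-to-one collapse in GANs. arXiv:2604.20130, 2026.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. In *NeurIPS*, 2020.

E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29, 1929.

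## A PROOFS IN SECTION 3

### A.1 Elementary Facts

Every circulation is a nonnegative combination of cycles. A cycle has at most one edge entering a given vertex, so it has at most one edge in each $E_j$.

Write $V_e(x)=w_eH(x/w_e)$. This function is concave and vanishes at 0. Hence, for $z_e>0$,

$$V_e(z_e)-V_e(z_e-x)\le (x/z_e)\,V_e(z_e)\qquad(0\le x\le z_e).\tag{3}$$

For the same reason, $V(z+z')\le V(z)+V(z')$ whenever $z,z'\ge0$ and $z+z'\le w$.

The weights leaving a vertex sum to at most one. Padding with an unused edge if necessary, Jensen's inequality gives

$$V(z)\le\sum_vH(\text{outflow of }z\text{ at }v).\tag{4}$$

An uncovered vertex has no incoming edge, so only covered vertices contribute to (4).

We also use the standard bounds $H(a)\le a(1+\log(1/a))$ and $H(a)\le\log2-2(a-\frac12)^2$.

### A.2 Proof of Lemma 1

Let $\psi(t)=\log(1+\exp(-t))$, so that $-n\phi_P(Y)=\inf_f\sum_{i,j}P_{ij}\psi(f(x_i)-f(y_j))$. For $a\in[0,1]$,

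$$\psi(t)\ge H(a)-at,\quad\text{with equality when }a=-\psi'(t)=1/(1+\exp t).\tag{5}$$

Given a circulation $z$, apply (5) to each edge with $a=z_e/w_e$. The linear terms cancel by flow conservation. Terms whose $y_j$ is not on a mode are nonnegative. Thus $-n\phi_P(Y)\ge V(z)$.

For the converse, consider $\sum_ew_e\psi(F(\mathrm{tail}\ e)-F(\mathrm{head}\ e))$, summed over the edges inside one strongly connected component. If $F$ has range $R>0$ there, a path from a minimizer of $F$ to a maximizer contains an edge of margin at most $-R/n$. So the sum tends to infinity with $R$, and it attains its minimum.

At the minimum, stationarity says that (2) defines a circulation. By (5), the minimum equals the value $V$ of this circulation. Do this in every component, and put zero flow between components. Call the result $z$.

Now shift $F$ by a constant on each component, with the constants decreasing along a topological order and their gaps tending to infinity. Give still lower values to generated points that are not on modes. All remaining terms then tend to zero. Values on a finite set extend to a continuous $f$, so $-n\phi_P(Y)\le V(z)$.

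This proves the formula, the description of the support, and (2). Uniqueness follows from strict concavity. Inequality (4) gives $U\le s(Y)\log2$. If $s(Y)=n$, every vertex has incoming and outgoing weight one, so $z=w/2$ is a circulation of value $n\log2$. ∎

### A.3 Moving One Point

Let $U_{-j}$ be the maximum of $V$ over circulations that vanish on $E_j$. Call $y_j$ *spare* if it is not on a mode, or if it shares its mode with another generated point.

**Lemma 2.** *(i) If $Y'$ is sufficiently close to $Y$, then $G(Y')$ is obtained from $G(Y)$ by deleting $E_j$ for every $j$ with $y'_j\ne y_j$. Hence $\phi_P(Y')\ge\phi_P(Y)$, with strict inequality if and only if an active point has moved.*

*(ii) If $s(Y)<n$, then*

$$\min_j\,(U-U_{-j})\ \le\ n\Delta_P(Y)\ \le\ \min_{j\text{ spare}}(U-U_{-j}).$$

*Proof.* After a sufficiently small nonzero move, a point is not on any mode. This gives the description of $G(Y')$. The unique maximizer of Lemma 1 survives the deletion exactly when no active point has moved. This proves (i).

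A path that leaves $Y$ contains configurations $Y'\ne Y$ arbitrarily close to $Y$. Together with (i), this gives the lower bound in (ii).

For the upper bound, carry a spare point $y_j$ to an uncovered mode along a path whose interior avoids all modes. This is possible because $d\ge2$. The value of $U$ is $U_{-j}$ in transit and at least $U_{-j}$ on arrival. The number of covered modes increases by one. ∎

## B PROOFS IN SECTION 4

### B.1 Proof of Theorem 1

**(i)** The criterion for a strict local minimum is Lemma 2(i).

Consider a non-increasing path $Y(t)$, and let $A$ be the set of points that are active at time 0. Suppose some point of $A$ moves. Let $t_0$ be the last time up to which none of them has moved. Cycles of $G(Y(0))$ use only edges belonging to $A$, so all points of $A$ are still active at $t_0$. At some times $t>t_0$ arbitrarily close to $t_0$, one of them has moved. Lemma 2(i) then gives $\phi_P(Y(t))>\phi_P(Y(t_0))$, a contradiction.

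So the points of $A$ never move. They cover $|A|-\Lambda(Y)$ modes, and the other points cover at most $n-|A|$ more.

To attain the bound, move all inactive points simultaneously to distinct modes not covered by $A$, avoiding all modes in transit. Only edges with zero optimal flow are deleted, so the loss is constant in transit. On arrival, edges are added, which cannot increase the loss.

**(ii)** By (i) and Lemma 1, a global minimum is reachable from $Y$ exactly when $\Lambda(Y)=0$.

If $P$ is a permutation matrix, every vertex has at most one outgoing edge. The cycles are then vertex-disjoint, so $\Lambda(Y)=0$. Otherwise, some row $i$ has two positive entries. For $Y=(x_i,\dots,x_i)$, these give two loops at $i$, so $\Lambda(Y)\ge1$.

**(iii)** If $y_j=x_v$, then $P_{vj}>0$ gives a loop, so $y_j$ is active. The strict local minima are therefore the $n^n$ assignments of generated points to modes. Exactly $n!$ of them are optimal. ∎

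### B.2 Proof of Theorem 2

Write $y_j=x_{\tau(j)}$, where the $\tau(j)$ are independent and uniform. Let $N(i)=\{j:P_{ij}>0\}$ and $I_j=\{i:P_{ij}>0\}$. For a set $B$ of generated indices, let $R(B)$ be the set of vertices reachable from $\tau(B)$, including $\tau(B)$ itself. Then:

- $y_j$ is active if and only if $R(\{j\})$ meets $I_j$;
- $x_i$ is covered by an active point if and only if $i$ lies on a cycle, that is, $i\in R(N(i))$.

The function $g(x)=1-\mathbb E\exp(-xD)$ is bounded and strictly concave, with $g(0)=0$ and $g'(0)>1$. It therefore has a unique positive fixed point $p$. We have $g(x)>x$ on $(0,p)$ and $g(x)<x$ on $(p,\infty)$.

**Step 1: Exploration.** Fix $B$ with $1\le|B|\le K+1$, and declare its indices discovered. At step $t$, take the smallest discovered index $j$ whose position is unrevealed. Reveal $\xi_t=\tau(j)$, and discover $N(\xi_t)$. Let $T$ be the first step at which all discovered indices have been revealed.

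Extend the sequence beyond $T$ by fresh uniform draws. Then the $\xi_t$ are independent and uniform, $R(B)=\{\xi_1,\dots,\xi_T\}$, and

$$T=\min\{t:\ |B\cup N(\xi_1)\cup\dots\cup N(\xi_t)|\le t\}.$$

We claim that $T/n\to p$ in probability, uniformly in $B$. Put $Z_t=|N(\xi_1)\cup\dots\cup N(\xi_t)|$. Then

$$\mathbb EZ_t=\sum_j\big(1-(1-|I_j|/n)^t\big)\ge n\,g_n(t/n),\qquad g_n(x)=1-\frac1n\sum_j\exp(-x|I_j|).$$

Fix $0<\epsilon<p$. The functions $g_n$ are concave, vanish at 0, and converge to $g$. So there is $\eta>0$ such that $\mathbb EZ_t\ge(1+\eta)t$ for all large $n$ and all $t\le(p-\epsilon)n$.

Changing one draw changes $Z_t$ by at most $K$. By the bounded differences inequality (McDiarmid, 1989), a deviation of $u$ from the mean in a given direction has probability at most $\exp(-2u^2/(tK^2))$. Hence

$$\Pr\big(t_0\le T\le(p-\epsilon)n\big)\le\sum_{t\ge t_0}\exp(-2\eta^2t/K^2),$$

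which is arbitrarily small for large $t_0$. For fixed $t_0$, the nonempty sets $B,N(\xi_1),\dots,N(\xi_{t_0})$ are disjoint with probability $1-O(1/n)$, and in that case $T>t_0$.

Finally, at $t=\lceil(p+\epsilon)n\rceil$, we have $Z_t/n\to g(p+\epsilon)<p+\epsilon$ in probability. Thus $T\le t$ with probability tending to one. This proves the claim.

**Step 2: Counting.** With probability tending to one, $R(B)$ contains the first $(p-\epsilon)n$ draws and is contained in the first $(p+\epsilon)n$ draws. It follows that $|R(B)|/n\to1-\exp(-p)$ in probability. It also follows that, uniformly over $B$ and deterministic sets $I$ with $|I|\le K$,

$$\Pr(R(B)\cap I\ne\emptyset)=1-\exp(-p|I|)+o(1).\tag{6}$$

The events "$R(B)$ meets $I$" and "$R(\{1\})$ meets $I$" both imply that $R(B\cup\{1\})$ meets $I$. For $|B|\le K$, all three events have probability (6). So the first two differ on an event of probability $o(1)$.

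Apply this with $(B,I)=(\{j\},I_j)$ and with $(B,I)=(N(i),\{i\})$, and sum over $j$ and over $i$. By Markov's inequality, up to errors that are $o(n)$ in probability:

- the number of active points is the number of $j$ for which $R(\{1\})$ meets $I_j$;
- the number of modes that they cover is $|R(\{1\})|$.

The first number is within one of the stopping time $T$ for $B=\{1\}$, so it is $(p+o(1))n$. The second is $(1-\exp(-p)+o(1))n$. Subtracting gives the result. ∎

## C PROOFS IN SECTION 5.1

### C.1 Proof of Theorem 3

**(i)** Suppose $y_{j_1},\dots,y_{j_m}$ share a mode. Decompose the optimal circulation $z$ into cycles, and let $z^k$ be the part formed by the cycles that meet $E_{j_k}$. No cycle meets two of these edge sets, so $\sum_kz^k\le z$. By (3),

$$\sum_{k=1}^m(U-U_{-j_k})\le\sum_{k=1}^m\big(V(z)-V(z-z^k)\big)\le V(z)\le s(Y)\log2 .$$

Lemma 2(ii) gives the second assertion. For the first, either two generated points share a mode, or some generated point is not on a mode. In the latter case Lemma 2(ii) gives $\Delta_P(Y)=0$.

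**(ii)** Let the transposition exchange 1 and 2. Split $\{3,\dots,n\}$ into two ordered chains, each of length at least $\lfloor(n-2)/2\rfloor$. Put $y_1$ on the first mode of one chain and $y_2$ on the first mode of the other. For an index $i$ in a chain, put $y_i$ on the next mode of that chain, or on $x_1$ if $i$ is last.

Only $x_2$ is uncovered. The graph has exactly two cycles, and they share only vertex 1. So $U$ is the sum of their separate optimal values. Each cycle can carry flow $\frac12$, which has value $\log2$ on every edge of weight one. Thus each contributes at least $\lfloor(n-2)/2\rfloor\log2$.

Deleting any $E_j$ destroys one of the two cycles. Lemma 2 finishes the proof. ∎

### C.2 Proof of Proposition 1

**(i)** The bipartite graph of positive entries of $P$ has a component that is an undirected cycle through $m$ modes and $m$ generated points. Call this component the *block*. Outside the block, place the generated points bijectively on the remaining modes. They contribute $(n-m)\log2$ to $U$, and all of them are active.

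*Construction.* Choose two modes $v,u$ of the block that divide it into arcs with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ generated points. On an arc with $r$ generated points, list the modes in order as $v_0=v,v_1,\dots,v_r=u$. For $0\le j<r$, put the generated point paired with $v_j$ and $v_{j+1}$ on the mode $v_{(j+2)\bmod r}$.

The mode $u$ is uncovered, so its edges carry no flow. The remaining edges of the arc form a *ring* on $\mathbb Z_r$, with all weights equal to $\frac12$. The ring has all long edges $i\to i+2$, and all short edges $i\to i+1$ except $0\to1$. The two rings share only $v$, so their optimal values add. Write $a_e=2z_e$, and set $a_e=0$ for an absent edge.

*Before a deletion.* Take $a_{0\to1}=a_{1\to2}=0$ and $a_{0\to2}=1$, and take $a_e=\frac12$ on the other $2r-3$ edges. This conserves flow. So the ring has value at least $(r-\frac32)\log2$.

*After a deletion.* Delete the edges of the generated point at position $q$ of the ring. Then no ring edge enters $q$. By conservation, the sum of $a_e$ over the edges that span the gap $(i,i+1)$ does not depend on $i$. At the gap $(q-1,q)$, only the edge $q-1\to q+1$ remains, so this sum is at most one. Summing over all $r$ gaps gives

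$$\sum_{\rm short}\big(\tfrac12-a_e\big)+2\sum_{\rm long}\big(\tfrac12-a_e\big)\ge\frac{3r}2-r=\frac r2.$$

By Cauchy–Schwarz, $\sum_e(\frac12-a_e)^2\ge(r/2)^2/(5r)=r/20$. The value of the ring is therefore

$$\tfrac12\sum_eH(a_e)\le r\log2-r/20.$$

So the deletion costs at least $r/20-\frac32\log2\ge m/40-2>0$. In particular, all points are active, and $Y$ is a strict local minimum.

*Depth.* A path that covers all $n$ modes must move a generated point of the block. Just after the last time up to which none has moved, there is a time at which at least one block point is off the modes and all other block points are either off the modes or in place. At that time no edge leaves the block. By (4), the vertices outside it contribute at most their initial value $(n-m)\log2$. Thus $U$ has fallen by at least $m/40-2$.

For independent uniform pairings, the relative permutation is uniform. The length of its cycle through a fixed index is uniform on $\{1,\dots,n\}$. It is therefore at least $\eta n$ with probability at least $1-\eta$.

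**(ii)** We may assume that all generated points are on modes, since otherwise the depth is zero. The $s=s(Y)$ covered vertices then form one strongly connected component. Let $v$ minimize $F$ on this component, and let $m_v$ generated points sit on $x_v$.

By (2), edges leaving $v$ are at least half full, and edges entering $v$ are at most half full. Conservation gives $\frac12\le m_vs/(2n)$, so $m_v\ge2$.

Take two points $y_j,y_{j'}$ on $x_v$. Transfer the flow on each edge of $E_j$ to the parallel edge of $E_{j'}$. This respects the capacities. It changes only edges of total weight two, so it costs at most $2\log2$. Now apply Lemma 2(ii). ∎

## D PROOF OF THEOREM 4

### D.1 Lower Bound

Fix integers $m\ge3$ and $M\ge1$. Put $r=\lceil3(1+\log m)\rceil$ and $\ell=(M+1)r$. Let $P$ be block diagonal, with the following constant blocks:

- one block of size 3, the *splitter*;
- $3\ell$ blocks of size 1, arranged in three ordered *chains* of length $\ell$;
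- $M$ blocks of size $m$, the *gates*.

Choose one mode of the splitter and one mode of each gate as its *entrance*. Place the generated points as follows.

- The three points of the splitter go to the first modes of the three chains.
- Each chain point goes to the next mode of its chain. The last point of each chain goes to the entrance of gate 1.
- All points of a gate go to the entrance of the next gate. Those of gate $M$ go to the entrance of the splitter.

Then $n=3+3\ell+Mm$ and $s(Y)=1+3\ell+M$.

Any circulation sends the same amount $a\in[0,1]$ through all $M+1$ entrances. The three chain flows sum to $a$, and each is at most $\frac13$. By (4) and concavity,

$$V(z)\le(M+1)H(a)+3\ell H(a/3).\tag{7}$$

The choice $a=1$ is feasible, so $U\ge3\ell H(1/3)$.

Deleting the edges of a gate point forces $a\le1-1/m$. Deleting those of any other point forces $a\le\frac23$. In both cases $b=1-a\ge1/m$. Therefore

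$$H(a)=H(b)\le b(1+\log m)\le br/3.$$

Since $H'(1/3)=\log2$, concavity also gives $3H(a/3)\le3H(1/3)-b\log2$. Substituting both bounds in (7), we obtain

$$U-U_{-j}\ge b\ell\big(\log2-\tfrac13\big)\ge\frac{\ell}{3m}\qquad\text{for every }j.$$

By Lemma 2, $Y$ is a strict local minimum of depth at least $\ell/(3mn)$. As $M\to\infty$,

$$\frac{s(Y)}n\to\frac{3r+1}{3r+m},\qquad\frac{\ell}{3mn}\to\frac r{3m(3r+m)}.$$

Let $L=1+\log(1/\delta)$, and choose $m=\lceil100L/\delta\rceil\le101L/\delta$. Then

$$3L\le r\le3\big(L+\log(101L)\big)+1\le18L.$$

Hence $3r+1\le55L<\delta m$, and the first limit is less than $\delta$. The second limit is at least $r/(6m^2)\ge\delta^2/(2\cdot101^2L)$. Since $L\le3\log(1/\delta)$ for $\delta\le\frac12$, the lower bound follows. ∎

### D.2 Upper Bound

For $\delta>1/100$, Theorem 3(i) suffices. So assume $\delta\le1/100$, and put $\epsilon=8\delta$ and $\lambda=\log(1/\epsilon)$. We prove that every coupling and every $Y$ with $s=s(Y)\le\delta n$ satisfy

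$$\Delta_P(Y)\le\frac{32\delta^2}{\lambda}+\delta H(2\epsilon^2)+(4+\lambda)\sqrt{\frac\delta n}.\tag{8}$$

This is enough, because the middle term is $O(\delta^3\log(1/\delta))$ and the last term vanishes as $n\to\infty$.

We may assume that all generated points are on modes. Let $z$ be the optimal circulation, and discard the edges on which it is zero. The remaining edges join covered vertices. Hence $\sum_ez_e\le\sum_ew_e\le s$, and every cycle has at most $s$ edges.

Call an edge *saturated* if $\mu_e<-\lambda$. By (2), every unsaturated edge satisfies

$$(1+\epsilon)z_e\le w_e.\tag{9}$$

We will empty one set $E_j$ by cancelling cycles through its saturated edges and rerouting the flow on its other edges.

**Step 1: The cost of changing an edge.** Put $a_e=z_e/w_e$ and $b_e=2+\mu_e^+$, where $x^+=\max(x,0)$. We have $a_e\le\exp(-\mu_e^+)$, and $(2+x)^2\le4\exp x$ for $x\ge0$. Therefore

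$$\sum_ez_eb_e^2\le4s.\tag{10}$$

By (3), lowering $z_e$ by $x$ decreases $V_e$ by at most

$$xH(a_e)/a_e\le x\big(1+\log(1/a_e)\big)\le b_ex.\tag{11}$$

Apply the same argument to $1-a_e$, using $H(a)=H(1-a)$. It shows that raising the flow on an unsaturated edge by $x$, within its capacity, decreases $V_e$ by at most

$$x\big(2+(-\mu_e)^+\big)\le(2+\lambda)x.\tag{12}$$

**Step 2: Cancelling saturated flow is cheap on average.** Fix a cycle decomposition $z=\sum_C\alpha_C\mathbf 1_C$. Let $\kappa^j$ be the part formed by the cycles that contain a saturated edge of $E_j$. Then $\kappa^j=z$ on the saturated edges of $E_j$, and $\kappa^j=0$ on the other edges of $E_j$. Put $K_j=\sum_eb_e\kappa^j_e$.

For a cycle $C$, let $N_C$ be its number of saturated edges, and let $B_C=\sum_{e\in C}b_e$. The margins sum to zero around $C$, so

$$\lambda N_C\le\sum_{e\in C}(-\mu_e)^+=\sum_{e\in C}\mu_e^+\le B_C.$$

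The cycle $C$ appears in $\kappa^j$ for exactly $N_C$ indices $j$. By Cauchy–Schwarz and (10),

$$\sum_jK_j=\sum_C\alpha_CN_CB_C\le\frac1\lambda\sum_C\alpha_CB_C^2\le\frac s\lambda\sum_ez_eb_e^2\le\frac{4s^2}\lambda.\tag{13}$$

**Step 3: Rerouting unsaturated flow.** Regard the unsaturated edges as an undirected electrical network with conductances $z_e$. For such an edge $e$, let $R_e$ be the effective resistance between its endpoints. Let $\iota^e$ be the unit electrical current from its tail to its head, signed according to the orientations of the edges. For a loop, both are zero.

We use three standard facts (Foster, 1949; Lyons & Peres, 2016):

$$\sum_{e\text{ unsaturated}}z_eR_e\le s,\qquad|\iota^e_{e'}|\le z_{e'}R_e,\qquad\sum_{e'}\frac{(\iota^e_{e'})^2}{z_{e'}}=R_e.\tag{14}$$

The first is Foster's theorem, which says that the sum equals the number of vertices minus the number of components. The second is the maximum principle, which says that all voltages in the component lie between those of the two terminals. The third is the energy identity.

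Let $u^j$ be the restriction of $z$ to the unsaturated edges of $E_j$. Define

$$\rho^j=\sum_eu^j_e\,\iota^e,\qquad r_j=\sum_eu^j_eR_e,\qquad t_j=\sum_{e\in E_j}z_e.$$

The signed flow $u^j-\rho^j$ is conserved at every vertex, and $\rho^j$ vanishes on saturated edges. By (14), the triangle inequality and Cauchy–Schwarz,

$$|\rho^j_e|\le r_jz_e,\qquad\sum_e\frac{(\rho^j_e)^2}{z_e}\le\Big(\sum_eu^j_e\sqrt{R_e}\Big)^2\le t_jr_j.\tag{15}$$

**Step 4: Choosing the point.** We have $\sum_jt_j\le s$ and $\sum_jr_j\le s$, together with (13). By Markov's inequality, each of the conditions

$$t_j\le\epsilon,\qquad r_j\le\epsilon,\qquad K_j\le32\delta^2n/\lambda$$

fails for at most $n/8$ indices. At most $s\le n/8$ points are not spare. So some spare point $y_j$ satisfies all three conditions. Fix it, and drop the superscript $j$. Define

$$z'=z-(1-\epsilon)(\kappa+u-\rho).$$

This flow is conserved. We know that $0\le\kappa+u\le z$, that $\kappa+u=z$ on $E_j$, and that $|\rho|\le\epsilon z$. Consequently:

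- $z'\ge0$ on every edge;
- $z'\le z$ on saturated edges;
- $z'\le(1+\epsilon)z\le w$ on unsaturated edges, by (9);
- $z'\le2\epsilon z$ on $E_j$.

Thus $z'$ is a circulation, and its total flow on $E_j$ is at most $2\epsilon^2$.

On each edge, the flow has fallen by at most $\kappa_e+u_e+|\rho_e|$ or risen by at most $|\rho_e|$. By (11) and (12),

$$V(z)-V(z')\le K_j+\sum_eb_eu_e+\sum_e(b_e+\lambda)|\rho_e|.$$

By Cauchy–Schwarz, (10) and (15), the first sum is at most $2\sqrt{st_j}$ and the second is at most $(2+\lambda)\sqrt{st_jr_j}$. Hence

$$V(z)-V(z')\le32\delta^2n/\lambda+(4+\lambda)\sqrt s.\tag{16}$$

**Step 5: Removing the remainder.** Decompose $z'$ into cycles, and let $z''$ be the part formed by the cycles that meet $E_j$. Their coefficients sum to at most $2\epsilon^2\le\frac12$. So the outflow of $z''$ at each vertex is at most $2\epsilon^2$, and (4) gives $V(z'')\le sH(2\epsilon^2)$.

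The circulation $z'-z''$ vanishes on $E_j$. By subadditivity,

$$U_{-j}\ge V(z'-z'')\ge V(z')-sH(2\epsilon^2).$$

Combining this with (16), the bound $s\le\delta n$, and Lemma 2(ii) proves (8). ∎
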